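# A SHORT PROOF OF THE RATE OF CONVERGENCE THEOREM FOR THE IMAGE SPACE RECONSTRUCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

*Abstract.* The Image Space Reconstruction Algorithm (ISRA) solves least squares problems with nonnegative data and unknowns by multiplicative updates. Han, Han, Neumann, and Prasad showed that it converges linearly to a minimizer at which strict complementarity holds and the reduced Hessian is positive definite. They gave a formula and an upper bound for the rate. We give a short proof of their theorem. One identity describes the error in all coordinates, and one diagonal scaling makes the rate matrix symmetric in the limit. The proof needs neither M-matrices nor a general stability theorem for iterations. Under the same hypotheses, we also show that the rate is attained from almost every positive starting vector, though not always from every one.

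*Mathematics subject classification:* 65F20, 65K05.

*Keywords and phrases:* nonnegative least squares, ISRA, rate of convergence, diagonal scaling.

## 1. Introduction

Given a nonnegative matrix $A\in\mathbb R^{m,n}$ and a nonnegative vector $b\in\mathbb R^m$, the nonnegative least squares problem is

$$\min\ f(x)=\tfrac12\|Ax-b\|_2^2,\quad\text{subject to}\quad x\geqslant0. \tag{1.1}$$

Write $G=(g_{ij})=A^TA$ and $c=A^Tb$, so that $\nabla f(x)=Gx-c$. The ISRA of Daube-Witherspoon and Muehllehner [3] takes a vector $x^0>0$ and computes

$$x^{k+1}=\Phi(x^k),\qquad \Phi(x)_i=\frac{c_ix_i}{(Gx)_i},\quad i=1,\dots,n. \tag{1.2}$$

A coordinate with $c_i=0$ can be set to zero and removed from the problem. We therefore assume throughout that $c>0$, as is done in [6, Remark 1.1]. Then no column of $A$ vanishes, and all iterates are well defined and positive.

The convergence of the iteration was settled by Eggermont.

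**THEOREM 1.1.** (Eggermont [5]) *If $A\geqslant0$, $b\geqslant0$, and $A^Tb>0$, then for every $x^0>0$ the iterates* (1.2) *converge to a minimizer of* (1.1).

The normalization to unit column sums in [5] is removed by rescaling the variables. We use Theorem 1.1 only for the supplementary result in Subsection 3.2.

Archer and Titterington [1] found a rate matrix for ISRA which applies when all Lagrange multipliers vanish. Han, Han, Neumann, and Prasad [6, Theorem 3.2] allowed nonzero multipliers, assuming strict complementarity and a positive definite reduced Hessian. Theirs is the theorem that we reprove. Their argument derives separate error recursions for the active and the inactive coordinates. It then locates the spectrum of the limiting matrix by two lemmas, one on products of positive definite matrices and one based on singular M-matrices. The passage from that spectrum to the decay of the error is left implicit, and is usually supplied by Ostrowski's theorem [12, Section 10.1].

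The closest later work known to us is that of Badeau, Bertin, and Vincent [2], who use Lyapunov's stability theory to treat a wider class of multiplicative updates. For a related update, the geometric decay of the vanishing coordinates had been studied by Sha, Saul, and Lee [13].

Our proof rests on two observations. First, complementarity shows that an ISRA step multiplies the error by a *fixed* matrix $M$ and then by a diagonal matrix tending to the identity. Second, an explicit family of diagonal similarities carries $M$ to a symmetric limit, even when the minimizer is on the boundary. This one limit gives both the spectrum of $M$ and a norm in which the error contracts.

Several ingredients are classical. Symmetrically scaled Hessians occur in [6, Lemma 2.3] and in [2]. Damping off-diagonal entries by a diagonal similarity is the device of [7, Lemma 5.6.10]. The upper bound in (3.6) below, which we prove in one line, is the majorization inequality of De Pierro [4] and of Lee and Seung [10, Lemma 2].

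Section 2 fixes the notation. In Section 3 we prove the theorem and then show that, under its hypotheses, the rate is attained for almost every $x^0>0$. Section 4 has two examples, and Section 5 compares the proofs.

## 2. Preliminaries

A minimizer $x^*\geqslant0$ of (1.1) satisfies the Karush–Kuhn–Tucker conditions

$$\mu:=Gx^*-c\geqslant0,\qquad x_i^*(Gx^*)_i=c_ix_i^*,\quad i=1,\dots,n. \tag{2.1}$$

Let $\mathscr I=\{i:x_i^*>0\}$ and $\mathscr A=\{i:x_i^*=0\}$ be the inactive and active index sets. Since $Gx^*\geqslant c>0$, the set $\mathscr I$ is not empty. If $\mathscr A$ is empty, the terms that refer to it are omitted below.

**DEFINITION 2.1.** *Strict complementarity* holds at $x^*$ if $\mu_i>0$ for all $i\in\mathscr A$. The *reduced Hessian* at $x^*$ is $G_R=(g_{ij})_{i,j\in\mathscr I}$.

Put

$$d_i=\frac{x_i^*}{(Gx^*)_i},\qquad \theta_i=\frac{c_i}{(Gx^*)_i},\qquad D=\operatorname{diag}(d_i),\qquad\Theta=\operatorname{diag}(\theta_i),$$

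and define the *rate matrix*

$$M=\Theta-DG. \tag{2.2}$$

By (2.1),

$$d_i>0\ \text{ and }\ \theta_i=1\quad(i\in\mathscr I),\qquad d_i=0\quad(i\in\mathscr A). \tag{2.3}$$

Thus, when the inactive indices are listed first, $M$ is the matrix $\hat M^*$ of [6, (3.21)]. We write $D_1=\operatorname{diag}(d_i,\ i\in\mathscr I)$ and $D_2=\operatorname{diag}(\theta_i,\ i\in\mathscr A)$, and we denote the spectral radius by $\rho(\cdot)$.

In [6], the *asymptotic rate of convergence* is taken to be the spectral radius of the limit of the matrices in the error recursion. We keep this usage, and we also relate that number to $\|x^k-x^*\|_2^{1/k}$.

## 3. Rate of Convergence of ISRA

### 3.1. When the Minimizer Is Nondegenerate

Parts (i) and (iii) of the following theorem make up Theorem 3.2 of Han, Han, Neumann, and Prasad [6]. Part (ii) makes their assertion of linear convergence explicit.

**THEOREM 3.1.** *Let $A\geqslant0$, $b\geqslant0$, and $A^Tb>0$. Suppose that the iterates* (1.2) *converge to a minimizer $x^*$ at which strict complementarity holds and $G_R$ is positive definite. Put $\delta=\lambda_{\min}(G_R)\min_{i\in\mathscr I}d_i>0$. Then:*

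(i) *$x^{k+1}-x^*=M_k(x^k-x^*)$ with $M_k\to M$, so the asymptotic rate of convergence is $\rho(M)$.*

(ii) *For every $q>\rho(M)$ there is a norm in which $\|x^{k+1}-x^*\|\leqslant q\|x^k-x^*\|$ for all large $k$. Consequently,*

$$\limsup_{k\to\infty}\|x^k-x^*\|_2^{1/k}\leqslant\rho(M). \tag{3.1}$$

(iii) *The rate satisfies*

$$\rho(M)=\max\{\rho(I-D_1G_R),\ \rho(D_2)\}\leqslant\max\Big\{1-\delta,\ \max_{i\in\mathscr A}\theta_i\Big\}<1. \tag{3.2}$$

*Proof.* (i) By (2.1), for every index $i$,

$$(Gx)_i\,(\Phi(x)-x^*)_i=c_ix_i-x_i^*(Gx)_i=c_i(x-x^*)_i-x_i^*\big(G(x-x^*)\big)_i .$$

In matrix form,

$$\Phi(x)-x^*=M(x)(x-x^*),\qquad M(x):=\operatorname{diag}\left(\frac{(Gx^*)_i}{(Gx)_i}\right)M. \tag{3.3}$$

As $M(x)\to M$ for $x\to x^*$, we can take $M_k=M(x^k)$.

(ii) For $t>0$ let $W_t=(D+tI)^{1/2}$. As $t\downarrow0$, we have $d_i/\sqrt{d_i+t}\to\sqrt{d_i}$, whether or not $d_i=0$. Hence

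$$W_t^{-1}MW_t=\Theta-(W_t^{-1}D)\,G\,W_t\ \longrightarrow\ S:=\Theta-D^{1/2}GD^{1/2}. \tag{3.4}$$

The matrices on the left all have the characteristic polynomial of $M$, and therefore so does $S$. Since $S$ is symmetric, $\|S\|_2=\rho(M)$. Given $q>\rho(M)$, we can thus fix $t$ with $\|W_t^{-1}MW_t\|_2<q$. The same inequality holds for $M(x)$ when $x$ is near $x^*$. In the norm $\|v\|=\|W_t^{-1}v\|_2$, identity (3.3) now gives

$$\|\Phi(x)-x^*\|\leqslant q\|x-x^*\|\quad\text{for all $x$ near $x^*$}, \tag{3.5}$$

which proves (ii).

(iii) By (2.3), $S$ is the direct sum of $I-D_1^{1/2}G_RD_1^{1/2}$ and $D_2$. The first summand is similar to $I-D_1G_R$, which gives the equality in (3.2). Let $u\in\mathbb R^{\mathscr I}$ with $\|u\|_2=1$, and let $v=D_1^{1/2}u$. Since $g_{ij}=g_{ji}\geqslant0$ and $2v_iv_j\leqslant(x_j^*/x_i^*)v_i^2+(x_i^*/x_j^*)v_j^2$, we have

$$\delta\leqslant\lambda_{\min}(G_R)\|v\|_2^2\leqslant v^TG_Rv\leqslant\sum_{i,j\in\mathscr I}g_{ij}\frac{x_j^*}{x_i^*}v_i^2=\sum_{i\in\mathscr I}\frac{v_i^2}{d_i}=1. \tag{3.6}$$

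So the eigenvalues of the first summand lie in $[0,1-\delta]$. Those of $D_2$ are the numbers $\theta_i=c_i/(c_i+\mu_i)$, $i\in\mathscr A$, which lie in $(0,1)$ by strict complementarity. □

### 3.2. When the Rate Is Attained

Equality in (3.1) can fail for particular starting vectors, as Example 2 below shows. The theorem of [6] must therefore not be read as asserting it for each sequence. No lower bound for the error is proved in [6] under these hypotheses, and we add one here. The function $\psi$ in the proof is obtained by the classical construction of Koenigs [8]; see Kvalheim and Revzen [9] for a general version in several variables.

**THEOREM 3.2.** *Let $A\geqslant0$, $b\geqslant0$, and $A^Tb>0$. Let $x^*$ be a minimizer at which strict complementarity holds and $G_R$ is positive definite. Then*

$$\lim_{k\to\infty}\|x^k-x^*\|_2^{1/k}=\rho(M) \tag{3.7}$$

*for Lebesgue almost every $x^0>0$. If $\rho(M)=\theta_j$ for some $j\in\mathscr A$, then* (3.7) *holds for every $x^0>0$.*

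*Proof.* If $y$ is any minimizer, then

$$0=f(y)-f(x^*)=\mu^Ty+\tfrac12(y-x^*)^TG(y-x^*).$$

Both terms are nonnegative, so both vanish. The first forces $y_i=0$ on $\mathscr A$, and the second then forces $y=x^*$. By Theorem 1.1, every $x^0>0$ therefore leads to $x^*$, and (3.1) holds. It remains to prove the lower bound when $\rho:=\rho(M)>0$.

If $\rho=\theta_j$ with $j\in\mathscr A$, it follows from $\|x^k-x^*\|_2\geqslant x_j^k>0$ and $x_j^{k+1}/x_j^k\to\theta_j$.

In general, the eigenvalues of $M$ were shown above to be real and nonnegative, so $\ell^TM=\rho\ell^T$ for some real $\ell\ne0$. Let $\Phi^k$ be the $k$-th iterate of $\Phi$, and put

$$\psi_k(x)=\rho^{-k}\ell^T(\Phi^k(x)-x^*).$$

Fix $q$ with $\rho<q<\sqrt\rho$. The derivations of (3.3) and (3.5) also apply to complex $x$. Hence, on a small open $\|\cdot\|$-ball $B\subset\mathbb C^n$ about $x^*$, the map $\Phi$ is holomorphic, satisfies (3.5), and has the form $\Phi(x)-x^*=M(x-x^*)+O(\|x-x^*\|^2)$. For some constant $C$ and all $x\in B$, it follows that

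$$|\psi_{k+1}(x)-\psi_k(x)|\leqslant C\rho^{-k}\|\Phi^k(x)-x^*\|^2\leqslant C(q^2/\rho)^k\|x-x^*\|^2.$$

Thus $\psi_k$ converges uniformly on $B$ to a holomorphic function

$$\psi(x)=\ell^T(x-x^*)+O(\|x-x^*\|^2).$$

Choose $v>0$ with $\ell^Tv\neq0$. Then $\psi$ is nonzero at the positive vector $x^*+sv$ for all small $s>0$.

Every $x>0$ has a neighborhood which some $\Phi^N$ maps into $B$, and $\psi_{k+N}=\rho^{-N}\psi_k\circ\Phi^N$. So $\psi=\lim\psi_k$ exists and is real analytic on the whole open positive orthant. A real analytic function on a connected open set is either identically zero or nonzero almost everywhere [11]. Hence $\psi(x^0)\neq0$ for almost every $x^0>0$. For these vectors, the inequality

$$\|\ell\|_2\,\|x^k-x^*\|_2\geqslant\rho^k|\psi_k(x^0)|$$

gives the lower bound. □

In particular, $\rho(M)$ is exactly the largest value of the left side of (3.1) over all $x^0>0$. If $\rho(M)\neq0$, the algorithm converges linearly, and from almost every starting vector no faster.

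## 4. Examples

In both examples,

$$A=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad G=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

EXAMPLE 1. Let $b=[4\ \ 0\ \ 1]^T$. Then $x^*=[5/2\ \ 0]^T$, $\mu=[0\ \ 3/2]^T$, and

$$M=\begin{bmatrix}0&-\frac12\\0&\frac25\end{bmatrix},\qquad W_t^{-1}MW_t=\begin{bmatrix}0&-\frac12\sqrt{\frac{t}{t+1/2}}\\0&\frac25\end{bmatrix},\qquad S=\begin{bmatrix}0&0\\0&\frac25\end{bmatrix}.$$

No diagonal similarity makes this $M$ symmetric, which is why a limit is taken in (3.4). By Theorem 3.2, the limit (3.7) equals $2/5$ for every $x^0>0$.

EXAMPLE 2. Let $b=[1\ \ 1\ \ 2]^T$. Then $x^*=[1\ \ 1]^T$, $\delta=1/3$, and $M=I-G/3$ has eigenvalues $0$ and $2/3$. So the upper bound in (3.2) is attained. However, $x^0=[s\ \ s]^T$ gives $x^1=x^*$ for every $s>0$. The exceptional set in Theorem 3.2 therefore cannot be removed.

## 5. Final Remarks

Identity (3.3) replaces the two error recursions of [6] and the reduction by a permutation. The limit (3.4) turns the problem into a symmetric one, where the single line (3.6) does the work of both matrix lemmas of [6].

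The same limit supplies the contracting norm explicitly, namely $\|v\|^2=\sum_i v_i^2/(d_i+t)$. A proof that linearizes $\Phi$ and appeals to Ostrowski's theorem or to Lyapunov's first method needs that general result in addition to the analysis of the spectrum. Apart from continuity and the invariance of the characteristic polynomial under similarity, the proof of Theorem 3.1 uses only the spectral theorem for real symmetric matrices.

Finally, (3.3) and (3.4) hold at every minimizer. If strict complementarity fails, then $D_2$ has the eigenvalue $1$. If $G_R$ is singular, then the other summand of $S$ has the eigenvalue $1$. The two hypotheses are thus necessary as well as sufficient for $\rho(M)<1$.

## REFERENCES

[1] G. E. B. ARCHER AND D. M. TITTERINGTON, *The iterative image space reconstruction algorithm (ISRA) as an alternative to the EM algorithm for solving positive linear inverse problems*, Statistica Sinica, 5 (1995), 77–96.

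[2] R. BADEAU, N. BERTIN, AND E. VINCENT, *Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization*, IEEE Trans. Neural Networks, 21 (2010), 1869–1881.

[3] M. E. DAUBE-WITHERSPOON AND G. MUEHLLEHNER, *An iterative image space reconstruction algorithm suitable for volume ECT*, IEEE Trans. Med. Imaging, 5 (1986), 61–66.

[4] A. R. DE PIERRO, *On the relation between the ISRA and the EM algorithm for positron emission tomography*, IEEE Trans. Med. Imaging, 12 (1993), 328–333.

[5] P. P. B. EGGERMONT, *Multiplicative iterative algorithms for convex programming*, Linear Algebra Appl., 130 (1990), 25–42.

[6] J. HAN, L. HAN, M. NEUMANN, AND U. PRASAD, *On the rate of convergence of the image space reconstruction algorithm*, Operators and Matrices, 3 (2009), 41–58.

[7] R. A. HORN AND C. R. JOHNSON, *Matrix Analysis*, Cambridge University Press, 1985.

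[8] G. KOENIGS, *Recherches sur les intégrales de certaines équations fonctionnelles*, Ann. Sci. École Norm. Sup. (3), 1 (1884), supplément, 3–41.

[9] M. D. KVALHEIM AND S. REVZEN, *Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits*, Physica D, 425 (2021), 132959; arXiv:1911.11996.

[10] D. D. LEE AND H. S. SEUNG, *Algorithms for non-negative matrix factorization*, Advances in Neural Information Processing Systems 13, 2000.

[11] B. S. MITYAGIN, *The zero set of a real analytic function*, Mathematical Notes, 107 (2020), 529–530.

[12] J. M. ORTEGA AND W. C. RHEINBOLDT, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[13] F. SHA, L. K. SAUL, AND D. D. LEE, *Multiplicative updates for nonnegative quadratic programming in support vector machines*, Advances in Neural Information Processing Systems 15, 2002.
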